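\documentclass[a4paper,11pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=0.9in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corol}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\Rep}{\mathcal{R}}

\title{Few Iterations and Few Scenarios for Multiobjective Integer Linear Robust Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\paragraph{Abstract}
Optimization-pessimization solves a robust multiobjective mixed-integer problem through master problems that contain only some of the scenarios. Chlumsky-Harttmann, Schmidt and Sch\"obel proved that it finds all extreme supported nondominated points within $M$ iterations, where $M$ is the number of extreme scenarios. We show that this bound can be attained even when one scenario suffices.

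We then replace the worst-case scenario by the solution of a randomly perturbed pessimization problem and obtain two exact algorithms. For $k$ integer variables, $d$ continuous variables and $p$ objectives, the first takes $O(2^k(d+p)\,\ell\log M)$ iterations in expectation. Here $\ell$ measures the complexity of the Pareto frontier on a logarithmic scale and is polynomial in the encoding length. The second takes $O(\sigma\log M)$ iterations, where $\sigma$ is the least number of scenarios on which the original method, with lexicographic tie-breaking, can stop. In both algorithms the size of the master problems is almost linear in $\sigma$ and has no further dependence on $M$.

Both algorithms can trade iterations for larger master problems. We prove a lower bound that matches both trade-offs up to a constant factor in a range of parameters, already for two objectives.

\section{Introduction}

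An uncertainty set may contain exponentially many extreme scenarios, of which only a few determine the robust efficient solutions. Scenario generation is meant to exploit this. In this paper we ask whether it can be guaranteed to do so for problems with several objectives and integer variables.
\medskip

We use point-based minmax robust efficiency (see \cite{KL12}). For this concept, Chlumsky-Harttmann, Schmidt and Sch\"obel extended the cutting set method (see \cite{MB09}) to several objectives. They showed that a master problem already solves the full problem if its scenarios include the worst cases for a representative set of its extreme supported efficient solutions \cite[Theorem~14]{CSS23}. They deduced that adding worst-case scenarios ends after at most $M$ iterations (see \cite[Lemmas~15 and~17]{CSS23} and the thesis \cite{Chl24}). Their master problems may grow to $M$ scenarios. More recently, Kager and Thielen gave conditions for finite termination of scenario generation in a biobjective two-stage model (see \cite{KT26}). The prediction of relevant scenarios for one objective is studied in \cite{GK22}.

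For a single objective, better bounds are known. Centerpoint methods need a number of subgradients that grows with $2^k$ and with the bit length (see \cite{BO17}). Clarkson's reweighting method needs $O(h\log M)$ small subproblems, where $h$ is a Helly number (see \cite{Cla95,DLOR15}). A trade-off between its number of iterations and its sample size is given in \cite{AKZ19}. Such methods can be called for every weight of a dichotomic search or of its generalization to more objectives (see \cite{AN79,BM15}). This multiplies their iteration bound by the number $N+F$ of vertices and facets of the convexified frontier, which can itself be exponential.
\medskip

We avoid this factor in two ways, under the assumptions on the problem made in \cite{CSS23}. Our main result, Theorem~\ref{thm:ROA}, treats all weights together and replaces the factor by a logarithmic quantity. For a fixed number of integer variables, it gives polynomially many iterations, however large the frontier is. Theorem~\ref{thm:MOA} turns the product into a sum: $N+F+O(\sigma\log M)$ weighted-sum problems suffice, with no factor $2^k$. Theorem~\ref{thm:lower} is a lower bound for both results. In particular, it shows that the logarithmic factor in Theorem~\ref{thm:ROA}, which is absent for one objective, cannot be removed for two.

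The price is a harder pessimization step, which looks for a scenario that refutes many earlier solutions. Some change of this kind is needed, since no method that only asks for worst-case scenarios of feasible solutions has a bound polynomial in $\sigma$, $\log M$ and the dimension (Lemma~\ref{lem:worst}).

Several of our tools are known. Reweighting against an unknown small hitting set, combined with $\varepsilon$-nets and doubling, goes back to \cite{Cla93,Cla95,BG95}, and Theorem~\ref{thm:MOA} adapts this scheme. Perturbed leaders come from \cite{KV05,DHL20}, and the shifting argument in Lemma~\ref{lem:leader} follows \cite{WHMA22}. The main new steps are the sampling of weights in Theorem~\ref{thm:ROA} and the construction in Theorem~\ref{thm:lower}.
\medskip

Section~\ref{sec:prelim} fixes the problem and the notation. Section~\ref{sec:tools} studies small scenario sets and introduces perturbed pessimization. The two algorithms are analyzed in Section~\ref{sec:algos}, and the lower bounds are proved in Section~\ref{sec:lower}. Section~\ref{sec:concl} lists what remains open.

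\section{Problem definition and preliminaries}\label{sec:prelim}

This section introduces the problem, the parameters in our bounds and three results from the literature.

\paragraph{The robust problem.}
For a scenario set $A$, let $f^A_i(x)=\max_{\xi\in A}f_i(x,\xi)$ and $f^A=(f^A_1,\dots,f^A_p)$, where $p\ge2$. We write
\[
P(A)\qquad\qquad \min_{x\in\cX}f^A(x)
\]
and want to solve $P(\cU)$. As in \cite{CSS23}, but for any $p$, we assume that
\begin{itemize}
\item $\cX=P\cap(\Z^k\times\R^d)$ is nonempty, where $P\subseteq\R^n$ is a polytope and $n=k+d$,
\item $\cU\subseteq\R^m$ is finite or a polytope, and
\item each $f_i$ is linear in $x$ and, if $\cU$ is a polytope, continuous and quasi-convex in $\xi$.
\end{itemize}
Fix a finite set $E\subseteq\cU$ with $f^E=f^\cU$ on $\cX$, and let $M=|E|\ge2$. The choices $E=\cU$ and $E=\ext(\cU)$ correspond to the two cases of \cite[Lemma~15]{CSS23}. From now on, scenario sets are nonempty subsets of $E$.

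Let $\rho$ be the dimension of the linear span of the vectors $(f_i(x,\xi))_{i\le p,\,\xi\in E}$, $x\in\cX$. Then $\rho\le n$, and $\rho\le pm$ for bilinear objectives. We fix a known integer $\nu\ge\rho+p$, for example $\nu=n+p$, and put
\[
h=2^k(d+p+1).
\]

\paragraph{Extreme supported points and weights.}
The set $\cD(A)=\conv f^A(\cX)+\R^p_\ge$ is a polyhedron. Its vertices are the extreme supported nondominated points of $P(A)$. Let $N$ and $F$ be the numbers of vertices and facets of $\cD(E)$. For $p=2$ we have $F=N+1$.

\emph{Weights} are elements of $\Lambda=\{\lambda\in\R^p_\ge:\sum_i\lambda_i=1\}$. Facet normals are scaled to lie in $\Lambda$, and volume is scaled so that $\vol\Lambda=1$. For each vertex $y$ of $\cD(E)$, the weights for which $y$ is the unique minimizer of $\lambda^ty$ over $\cD(E)$ form a set of positive volume. We denote the smallest of these $N$ volumes by $\omega$.

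\paragraph{Master problems and the stopping test.}
For a weight $\lambda$, let $x(A,\lambda)$ be the unique point of $\cX$ that lexicographically minimizes
\[
\kappa^A_\lambda(x)=\bigl(\lambda^tf^A(x),\ f^A(x),\ x\bigr).
\]
It exists by compactness. Its image is a vertex of $\cD(A)$, and it is the lexicographically least preimage of this vertex. Hence $\Rep(A)=\{x(A,\lambda):\lambda\in\Lambda\}$ is a representative set of extreme supported efficient solutions of the \emph{master problem} $P(A)$. Our task is to find $\Rep(E)$.

For $x=x(A,\lambda)$, the set of \emph{violating} scenarios is
\[
V(A,\lambda)=\{\xi\in E: f_i(x,\xi)>f^A_i(x)\text{ for some }i\}.
\]
It is disjoint from $A$. We say that $A$ \emph{settles} $\lambda$ if $V(A,\lambda)=\emptyset$, that is, if $f^A(x)=f^E(x)$. We call $A$ \emph{sufficient} if it settles every weight. This is the stopping test of \cite{CSS23}, applied to $\Rep(A)$.

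Let $\sigma$ be the least size of a sufficient set. With our tie-breaking, every method that ends with this test must reach a master problem with at least $\sigma$ scenarios. For an integer $\tau\ge1$, let $\sigma_\tau$ be the least size of a set $S$ such that every weight is settled by a subset of $S$ with at most $\tau$ elements. If there is no such set, then $\sigma_\tau=\infty$.

\paragraph{Results from the literature.}
\begin{itemize}
\item \emph{Mixed-integer Helly theorem} (see \cite{Hof79,AW12}). If finitely many convex sets have no common point in $\Z^k\times\R^{d'}$, then some subfamily of at most $2^k(d'+1)$ sets has none.
\item \emph{Random nets} (see \cite{BEHW89}). Let a family of subsets of $E$ have at most $\Pi(j)$ different intersections with any set of at most $j$ elements. Take $s\ge8/\delta$ independent draws from a distribution on $E$. The probability that they all miss some member of mass greater than $\delta$ is at most $2\,\Pi(2s)\,2^{-\delta s/2}$.
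\item \emph{Good codes} (see \cite{Jus72}). There is a rational constant $\gamma\in(0,1]$ such that strings of $b_0$ bits can be encoded in polynomial time by strings of $b=O(b_0)$ bits, any two of which differ in at least $\gamma b$ positions.
\end{itemize}

\section{Small scenario sets and perturbed pessimization}\label{sec:tools}

We first show that every failed stopping test gives information about an unknown sufficient set. We then describe a pessimization step that collects this information.

\subsection{Scenario sets that settle a weight}

\begin{lemma}\label{lem:settle}
Let $B$ settle $\lambda$.
\begin{enumerate}[label=(\roman*)]
\item We have $x(B,\lambda)=x(E,\lambda)$.
\item If $A$ does not settle $\lambda$, then $B\cap V(A,\lambda)\ne\emptyset$. In particular, every superset of $B$ settles $\lambda$.
\item Some subset of $B$ with at most $h$ elements settles $\lambda$.
\end{enumerate}
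\end{lemma}

\begin{proof}
We omit the index $\lambda$ and compare the vectors $\kappa$ lexicographically. Note that $f^A(x)\le f^{A'}(x)$ implies $\kappa^A(x)\le\kappa^{A'}(x)$. Put $x^*=x(B,\lambda)$ and $\kappa^*=\kappa^B(x^*)=\kappa^E(x^*)$.

(i) For every $x\in\cX$ we have $\kappa^E(x)\ge\kappa^B(x)\ge\kappa^*$.

(ii) Let $x=x(A,\lambda)$ and suppose that $B\cap V(A,\lambda)=\emptyset$. Then $f^B(x)\le f^A(x)$, so
\[
\kappa^*\le\kappa^B(x)\le\kappa^A(x)\le\kappa^A(x^*)\le\kappa^E(x^*)=\kappa^*.
\]
Thus $x=x^*$ and $f^A(x)=f^E(x)$, which means that $A$ settles $\lambda$.

(iii) Consider the convex sets
\[
C=\{(x,y):x\in P,\ (\lambda^ty,y,x)<_{\rm lex}\kappa^*\},\qquad
C_\xi=\{(x,y):f(x,\xi)\le y\}\quad(\xi\in B).
\]
A common point in $\Z^k\times\R^{d+p}$ would satisfy $\kappa^B(x)<\kappa^*$, so there is none. By the Helly theorem, at most $h$ of the sets already have none. This subfamily contains $C$, since $(x^*,f^E(x^*))$ lies in every $C_\xi$. It also contains some $C_\xi$, since $(x^*,y)\in C$ for small $y$.

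Let $B'$ consist of the scenarios in the subfamily. For every $x\in\cX$ we have $(x,f^{B'}(x))\notin C$, hence $\kappa^{B'}(x)\ge\kappa^*$. Also $\kappa^{B'}(x^*)\le\kappa^E(x^*)=\kappa^*$. So $x(B',\lambda)=x^*$ and $f^{B'}(x^*)=f^E(x^*)$.
\end{proof}

It follows that $\sigma$ can be bounded without reference to $M$.

\begin{corol}\label{cor:sigma}
We have $\sigma\le\sigma_\tau$ for every $\tau$, and $\sigma_h=\sigma\le h(N+F)$.
\end{corol}

\begin{proof}
Parts (ii) and (iii) of Lemma~\ref{lem:settle} give $\sigma\le\sigma_\tau$ and $\sigma_h\le\sigma$. Take the $F$ facet normals of $\cD(E)$ and, for each vertex, a weight for which it is the unique minimizer. Each of these weights is settled by $E$, hence by at most $h$ scenarios. The union $A$ of these sets settles all $N+F$ weights.

Consequently $\cD(A)$ satisfies every facet inequality of $\cD(E)$. As $\cD(A)\supseteq\cD(E)$, the two polyhedra are equal. Now $V(A,\lambda)$ depends only on the vertex selected by $\lambda$, and every vertex is selected by a settled weight. So $A$ is sufficient.
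\end{proof}

\subsection{Perturbed pessimization}

Number the scenarios and apply a good code. This gives $c\colon E\to\{0,1\}^b$ with $b=O(\log M)$ and pairwise Hamming distances at least $\gamma b$. Fix a parameter $\beta\in[2,M]$ and put
\[
\theta=\beta^{-1/b},\qquad H=\frac{b}{2\gamma\ln\beta}=\Theta(\log_\beta M).
\]
Let $z\in\Z^b$ have independent entries with $\Pr(z_j=a)$ proportional to $\theta^{|a|}$. For a \emph{score} $G\colon E\to\Z$, the \emph{perturbed pessimization problem} is
\begin{equation}\label{eq:pess}
\max_{\xi\in E}\ G(\xi)+\frac{z^tc(\xi)}{\gamma b}.
\end{equation}
Ties are broken by a fixed order on $E$. Let $\pi_G$ be the distribution of the maximizer.

In our algorithms, $G(\xi)$ counts the iterations in which $\xi$ violated a recorded solution. It is stored as a list of pairs $(x,f^A(x))$, so $E$ need not be listed. The next lemma says that no score becomes large as long as the recorded sets have small mass.

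\begin{lemma}\label{lem:leader}
Let $V_1,\dots,V_T\subseteq E$, $G_0=0$ and $G_t=G_{t-1}+\mathbf 1_{V_t}$. Then
\[
\max_{\xi\in E}G_T(\xi)\le H+\beta\sum_{t=1}^T\pi_{G_{t-1}}(V_t).
\]
\end{lemma}

\begin{proof}
Suppose that $\xi$ is the maximizer for $(G_t,z)$, and let $z'=z+2c(\xi)-\mathbf 1$. For $\eta\ne\xi$, the number $(z'-z)^t(c(\xi)-c(\eta))$ is the Hamming distance of the two codewords. Passing from $z$ to $z'$ therefore raises the lead of $\xi$ over $\eta$ in \eqref{eq:pess} by at least $1$. Passing from $G_t$ to $G_{t-1}$ lowers it by at most $1$. Hence $\xi$ is the maximizer for $(G_{t-1},z')$. For fixed $\xi$ the map $z\mapsto z'$ is injective, and $\Pr(z)\le\theta^{-b}\Pr(z')$. Thus $\pi_{G_t}(\xi)\le\beta\pi_{G_{t-1}}(\xi)$.

Let $\Phi(G)$ be the expected optimal value of \eqref{eq:pess}. Inserting the maximizer for $G_t$ into the problem for $G_{t-1}$ gives
\[
\Phi(G_t)-\Phi(G_{t-1})\le\pi_{G_t}(V_t)\le\beta\pi_{G_{t-1}}(V_t).
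\]
Since $\Ex z=0$, we have $\Phi(G_T)\ge\max G_T$. Finally,
\[
\Ex\max\{z_j,0\}=\frac{1}{\theta^{-1}-\theta}\le\frac{b}{2\ln\beta},
\]
so $\Phi(0)\le H$. Summing over $t$ proves the claim.
\end{proof}

The sets $V(A,\lambda)$ do have small mass when $A$ is a large enough sample. For $0<\delta\le\frac12$ define
\[
s(\delta)=\bigl\lceil16\,\nu\,\delta^{-1}\log_2(2p/\delta)\bigr\rceil .
\]

\begin{lemma}\label{lem:net}
Let $A$ consist of $s(\delta)$ independent draws from a distribution $\pi$ on $E$. With probability at least $1-\delta$, we have $\pi(V(A,\lambda))\le\delta$ for all weights $\lambda$ simultaneously.
\end{lemma}

\begin{proof}
Consider the sets $\{\xi:w_{i,\xi}>y_i\text{ for some }i\}$, where $w$ lies in the span that defines $\rho$ and $y\in\R^p$. Each $V(A,\lambda)$ is such a set and is missed by $A$.

Any $j$ scenarios define $pj$ hyperplanes $w_{i,\xi}=y_i$ in a space of dimension at most $\nu$. A slight increase of $y$ moves $(w,y)$ off these hyperplanes without changing the set. So $\Pi(j)$ is at most the number of open cells of the arrangement, which is at most $(epj/\nu)^\nu$ for $pj\ge\nu$.

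With $u=2p/\delta\ge8$ and $s=s(\delta)$ we have $2eps/\nu\le17e\,u\log_2u\le u^5$. The failure probability is therefore at most $2u^{5\nu}u^{-8\nu}\le\delta$.
\end{proof}

\section{Algorithms for robust multiobjective optimization}\label{sec:algos}

We give one algorithm for each of the two viewpoints in \cite{CSS23}. The first solves complete multiobjective master problems, and the second solves only weighted-sum problems. In both, an \emph{iteration} is the work done with one scenario set $A$.

Both algorithms keep a set $X^*\subseteq\Rep(E)$ of solutions and a set $W\subseteq\Lambda$ of open weights. Initially $X^*=\emptyset$ and $W=\Lambda$. A weight leaves $W$ only if the current set $A$ settles it, and then $x(A,\lambda)$ is added to $X^*$. By Lemma~\ref{lem:settle}(i),
\begin{equation}\label{eq:inv}
x(E,\lambda)\in X^*\qquad\text{for all }\lambda\notin W.
\end{equation}
Let $Q=\conv f^E(X^*)+\R^p_\ge$, and let $\Gamma$ be the set of facet normals of $Q$ that lie in $W$. While $X^*$ is empty, we put $\Gamma=\{(1,0,\dots,0)\}$.

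\begin{lemma}\label{lem:stop}
If $\Gamma=\emptyset$ or $\vol W<\omega$, then $X^*=\Rep(E)$.
\end{lemma}

\begin{proof}
If $\Gamma=\emptyset$, then by \eqref{eq:inv} every facet inequality of $Q$ is valid for $\cD(E)$. Hence $Q=\cD(E)$. If $\vol W<\omega$, then every vertex of $\cD(E)$ is the unique minimizer for some weight outside $W$, and \eqref{eq:inv} applies again.
\end{proof}

\subsection{A robust optimizer's approach with sampled weights}

A master problem can have far more vertices than $P(E)$, and the union of all its sets of violating scenarios can have large mass. We therefore record only the solutions for a random sample of open weights. A sample of size proportional to $\sigma_\tau$ turns out to make progress for most open weights, including those that are not sampled.

\begin{algo}\label{alg:ROA}
The parameters are $\tau$ and $\beta$. Start with the guess $g=1$ and a counter equal to $0$. While $\Gamma\ne\emptyset$, run the following \emph{phase}.
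\begin{enumerate}
\item Put $q=\lceil32\beta g\rceil$, $\delta=1/(64\beta\tau q)$, $T=\lceil32\tau H\rceil$ and $G=0$. Let $\mu$ be the sum of the uniform probability measures on $\Gamma$ and on $W$. The second summand is omitted if $\vol W=0$. The measure $\mu$ stays fixed during the phase.
\item Repeat $T$ times:
\begin{enumerate}
\item \emph{Pessimization.} Let $A$ consist of $s(\delta)$ independent draws from $\pi_G$.
\item \emph{Optimization.} Compute $\Rep(A)$. Add its members with $f^A(x)=f^E(x)$ to $X^*$, and remove from $W$ all weights that $A$ settles.
\item \emph{Recording.} If $\mu(W)>0$, draw $\lambda^1,\dots,\lambda^q$ independently from $\mu$ conditioned on $W$. Increase $G$ by $1$ on $\bigcup_jV(A,\lambda^j)$.
\end{enumerate}
\item The phase is \emph{successful} if now $\mu(W)\le1/\beta$. In this case decrease the counter by $1$, and otherwise increase it by $1$. If the counter equals $2$, double $g$ and reset the counter to $0$.
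\end{enumerate}
Return $X^*$.
\end{algo}

\begin{lemma}\label{lem:phase}
Whatever happened earlier, a phase with $g\ge\sigma_\tau$ is successful with probability at least $\frac34$.
\end{lemma}

\begin{proof}
Let $S$ attain $\sigma_\tau$. For each weight $\lambda$ choose a set $B_\lambda\subseteq S$ with $|B_\lambda|\le\tau$ that settles it. Every map $\lambda\mapsto x(A,\lambda)$ is constant on finitely many polyhedral cells, and there are finitely many sets $A$. We make all choices constant on the cells of the common refinement, so all sets below are measurable.

Let $A_t$ be the scenario set of iteration $t$, and let $W_t$ be the set of open weights after its optimization step. Let $V_t$ be the set on which $G$ is increased, with $V_t=\emptyset$ if $\mu(W_t)=0$.

We first bound the scores. By Lemma~\ref{lem:net}, $\Ex\,\pi_{G_{t-1}}(V_t)\le q\delta+\delta\le2q\delta$. Lemma~\ref{lem:leader} gives $\Ex\max G_T\le H+2\beta q\delta T\le T/(16\tau)$. By Markov's inequality,
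\begin{equation}\label{eq:score}
\max G_T\le\frac{T}{2\tau}
\end{equation}
holds with probability at least $\frac78$.

Next we bound the mass of the open weights that make no progress in iteration $t$,
\[
L_t=\{\lambda\in W_t:B_\lambda\cap V_t=\emptyset\}.
\]
Condition on everything before the recording step. No $\lambda\in W_t$ is settled by $A_t$, so Lemma~\ref{lem:settle}(ii) provides a scenario $\xi(\lambda)\in B_\lambda\cap V(A_t,\lambda)$. The value of $\xi(\lambda)$ divides $W_t$ into at most $\sigma_\tau$ classes. If a sampled weight falls into the class of $\xi$, then $\xi\in V_t$, and the whole class is disjoint from $L_t$. A class of conditional mass $a$ is missed with probability $(1-a)^q$, and $a(1-a)^q\le1/q$. Since $\mu(W_t)\le2$, we obtain
\[
\Ex\,\mu(L_t)\le\frac{2\sigma_\tau}{q}\le\frac1{16\beta}.
\]
Therefore
\begin{equation}\label{eq:missed}
\frac2T\sum_{t=1}^T\mu(L_t)\le\frac1\beta
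\end{equation}
holds with probability at least $\frac78$.

Suppose that \eqref{eq:score} and \eqref{eq:missed} both hold. A weight $\lambda\in W_T$ lies in every $W_t$. By \eqref{eq:score}, $B_\lambda$ meets at most $T/2$ of the sets $V_t$. Hence $\lambda$ lies in at least $T/2$ of the sets $L_t$. Integrating over $W_T$ shows that $\mu(W_T)$ is at most the left-hand side of \eqref{eq:missed}.
\end{proof}

We can now prove our main result.

\begin{thm}\label{thm:ROA}
Let $\sigma_\tau<\infty$, as is always the case for $\tau=h$. Algorithm~\ref{alg:ROA} stops with probability one and returns a representative set of extreme supported efficient solutions of $P(\cU)$. The expected number of iterations is
\[
O\Bigl(\tau\,\log_\beta M\cdot\bigl(\log_\beta(F/\omega)+\log(2\sigma_\tau)\bigr)\Bigr),
\]
and the expected number of scenarios in the largest master problem is
\[
O\bigl(\beta^2\nu\tau\sigma_\tau\log(p\beta\tau\sigma_\tau)\bigr).
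\]
If some $g\ge\sigma_\tau$ is known and kept fixed, the term $\log(2\sigma_\tau)$ can be replaced by $1$. The size bound then holds with certainty, with $g$ in place of $\sigma_\tau$.
\end{thm}

\begin{proof}
The output is correct by Lemma~\ref{lem:stop}. A successful phase divides $\vol W$ by at least $\beta$. After $\lfloor\log_\beta(1/\omega)\rfloor+1$ such phases, Lemma~\ref{lem:stop} gives $Q=\cD(E)$. From then on $\Gamma$ can only shrink, and a successful phase divides $|\Gamma|\le F$ by at least $\beta$. So there are at most $\log_\beta(F/\omega)+2$ successful phases.

For each value of $g$, the unsuccessful phases outnumber the successful ones by at most $2$. If $g\ge\sigma_\tau$, then $3^{\rm counter}$ is a supermartingale, by Lemma~\ref{lem:phase} and because $\frac14\cdot3+\frac34\cdot\frac13=1$. Such a guess is therefore doubled with probability at most $\frac19$. The expected number of guesses is thus $O(\log(2\sigma_\tau))$. Since a phase has $O(\tau\log_\beta M)$ iterations, the first bound follows.

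The first guess $g\ge\sigma_\tau$ is less than $2\sigma_\tau$. Each further doubling multiplies $s(\delta)$ by at most $4$, and $\sum_j(4/9)^j$ converges. This gives the second bound. For fixed $g\ge\sigma_\tau$, the sample size is constant and the expected number of phases is at most $\frac43(\log_\beta(F/\omega)+2)$.
\end{proof}

\begin{corol}\label{cor:poly}
Let $\tau=h$, $\beta=2$, $\nu=n+p$ and $\ell=\log_2(F\sigma/\omega)$. In expectation, Algorithm~\ref{alg:ROA} takes $O(2^k(d+p)\,\ell\log M)$ iterations, and its largest master problem has $O(h(n+p)\sigma\log(h\sigma))$ scenarios. Suppose that each inequality defining $P$ and each linear function $f_i(\cdot,\xi)$, $\xi\in E$, is rational with encoding length at most $L$. Then $\ell$ is bounded by a polynomial in $n$, $p$ and $L$.
\end{corol}

\begin{proof}
The first claim follows from $\sigma_h=\sigma$. For the second we use the standard bounds on the encoding length of vertices (see \cite[Chapter~10]{Sch86}). As $P$ is bounded, the integer coordinates of points of $\cX$ have polynomial length. Every vertex of $\cD(E)$ is the $y$-part of a vertex of a polyhedron
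\[
\{(x,y):x\in P,\ x_1,\dots,x_k\text{ fixed integers},\ f(x,\xi)\le y\text{ for all }\xi\in E\},
\]
so it has polynomial length too. This bounds $\log N$. It also bounds $\log F$ and $\log\sigma$, because $F\le(N+p)^p$ and $\sigma\le h(N+F)$.

The weights for which a given vertex is optimal form a full-dimensional polytope in $\Lambda$, defined by inequalities of polynomial length. It contains a full-dimensional simplex whose vertices have polynomial length. This bounds $\log(1/\omega)$.
\end{proof}

The algorithm can also be stopped early. After $j$ successful phases, $X^*$ contains an exact robust optimum for all weights outside a set of volume at most $\beta^{-j}$.

\subsection{A multiobjective optimizer's approach with a shared score}

The second algorithm examines the facet normals of $Q$ one at a time, as in \cite{BM15}. For $p=2$ this is a form of dichotomic search. One score serves all weights, and a sample is kept until it fails.

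\begin{algo}\label{alg:MOA}
The parameter is $\beta$. For $g=1,2,4,\dots$ put $\delta=1/(32\beta g)$, $T=\lceil16gH\rceil$ and $G=0$, and repeat $T$ times:
\begin{enumerate}
\item \emph{Pessimization.} Let $A$ consist of $s(\delta)$ independent draws from $\pi_G$.
\item \emph{Optimization.} If $\Gamma=\emptyset$, return $X^*$. Otherwise pick $\lambda\in\Gamma$ and compute $x(A,\lambda)$. If $A$ settles $\lambda$, add this solution to $X^*$, remove $\lambda$ from $W$ and repeat this step.
\item \emph{Recording.} Increase $G$ by $1$ on $V(A,\lambda)$, where $\lambda$ is the weight that was not settled.
\end{enumerate}
\end{algo}

\begin{thm}\label{thm:MOA}
Algorithm~\ref{alg:MOA} stops with probability one and returns a representative set of extreme supported efficient solutions of $P(\cU)$. In expectation,
\begin{enumerate}[label=(\roman*)]
\item it takes $O(\sigma\log_\beta M)$ iterations,
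\item its largest master problem has $O(\beta\nu\sigma\log(p\beta\sigma))$ scenarios, and
\item it solves at most $N+F+O(\sigma\log_\beta M)$ lexicographic weighted-sum problems.
\end{enumerate}
If some $g\ge\sigma$ is known and is reused instead of doubled, these bounds hold with $g$ in place of $\sigma$, and (ii) holds with certainty.
\end{thm}

\begin{proof}
The output is correct by Lemma~\ref{lem:stop}. Consider the $T$ iterations for one guess $g$. Let $V_t$ be the set recorded in iteration $t$, with $V_t=\emptyset$ once the algorithm has stopped. Lemma~\ref{lem:net} covers all weights at once, so $\Ex\,\pi_{G_{t-1}}(V_t)\le2\delta$. Lemma~\ref{lem:leader} yields
\[
\Ex\max G_T\le H+2\beta\delta T\le\frac{T}{8g}.
\]
If the algorithm does not stop, a sufficient set of size $\sigma$ meets all $T$ sets $V_t$, by Lemma~\ref{lem:settle}(ii). Then $\max G_T\ge T/\sigma$, which has probability at most $\sigma/(8g)$.

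Let $g_0<2\sigma$ be the first guess that is at least $\sigma$. The guess $2^jg_0$ is reached with probability at most $8^{-j}2^{-j(j-1)/2}$. Summing the values of $T$ and of $s(\delta)$ against these probabilities proves (i) and (ii). For fixed $g$, the expected number of repetitions is at most $\frac87$.

For (iii), each iteration contains at most one weight that is not settled. A settled weight $\lambda$ adds a new solution to $X^*$ at most $N$ times. If it adds none, the facet inequality of $Q$ with normal $\lambda$ is valid for $\cD(E)\supseteq Q$ and thus defines a facet of $\cD(E)$. Since $\lambda$ leaves $W$, this happens at most $F$ times.
\end{proof}

For $p=2$ and $\beta=2$, the count in (iii) is $2N+O(\sigma\log M)$, so uncertainty adds only the second term to the cost of dichotomic search. The method also applies to implicitly given scenarios, such as the discrete uncertainty sets in the experiments of \cite{CSS23}. A comparable use of an NP oracle appears in exact learning (see \cite{BCG96}).

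\begin{corol}\label{cor:NP}
Fix $p$. Let $P$ be given by rational inequalities, and let $E$ be the set of vertices or the set of integer points of a polytope given by rational inequalities. Let the coefficients of $f_i(\cdot,\xi)$ be rational and computable from $\xi$ in polynomial time. With an oracle for mixed-integer linear programming, $\Rep(E)$ can be computed in expected time polynomial in the input length, $N$ and $\sigma$.
\end{corol}

\begin{proof}
Scenarios have canonical encodings of polynomial length that can be recognized in polynomial time. Apply the code to these encodings, so that $b$ is polynomial, and break ties in \eqref{eq:pess} by their lexicographic order. Take $\theta=b/(b+1)$. Then $\beta=\theta^{-b}\in[2,e)$, $H=O(b)$, and $z$ can be drawn in expected polynomial time. The proof of Theorem~\ref{thm:MOA} applies with $b$ in place of $\log_\beta M$.

Problem \eqref{eq:pess} and the test $V(A,\lambda)=\emptyset$ reduce to polynomially many questions in NP, which the oracle answers. The point $x(A,\lambda)$ has polynomial length and is found by $n+p+1$ mixed-integer linear programs. For fixed $p$, the facets of $Q$ are computable in polynomial time, and $F\le(N+p)^p$. Finally, the tail bound on the guesses shows that every fixed power $g^a$ of the last guess has expectation $O(\sigma^a)$.
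\end{proof}

\section{Lower bounds}\label{sec:lower}

We first show that worst-case scenarios alone cannot give our bounds, and then that the bounds cannot be improved in general. Algorithms may be randomized but must always return a correct answer.

\subsection{Pessimization by worst-case scenarios}

\begin{lemma}\label{lem:worst}
For every $k\ge1$ there is a family of biobjective bilinear instances with $n=k+1$, $M=2^k$ extreme scenarios and $N=\sigma=\sigma_1=1$ that has the following properties.
\begin{enumerate}[label=(\roman*)]
\item On one instance, Algorithm~5.1 of \cite{CSS23}, with lexicographic tie-breaking and a suitable single initial scenario, takes $M$ iterations.
\item Every algorithm that learns about $\cU$ only by asking for worst-case scenarios of feasible solutions needs at least $(M-1)/2$ questions in expectation on some instance.
\end{enumerate}
\end{lemma}

\begin{proof}
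Let $\cX=\{0,1\}^k$, with one more variable fixed to $1$. The Hamming distance $\dist(x,v)$ is then linear in $x$. We take $f_1=f_2$ and identify a scenario with its coefficient vector. For a hidden point $u\in\{0,1\}^k$, the scenarios are
\[
\xi_v\colon x\mapsto2-2\dist(x,v)\quad(v\in\{0,1\}^k,\ v\ne u),\qquad
\xi^*\colon x\mapsto1+\frac{\dist(x,u)}{2k}.
\]
At $x\ne u$ the unique worst case is $\xi_x$, with value $2$. At $u$ it is $\xi^*$, with value $1$. So all scenarios are extreme, $u$ is the only efficient solution, and $\{\xi^*\}$ is sufficient.

(i) Start from $\xi_0$, and first suppose that all $2^k$ scenarios $\xi_v$ are present and $\xi^*$ is not. While some $\xi_v$ is missing from the master problem, its optimal value is at most $0$. Its solution is therefore a point $x$ whose scenario $\xi_x$ is missing, and $\xi_x$ is added. Let $u$ be the solution in iteration $M-1$. On the instance for this $u$ the run is the same, except that iteration $M-1$ adds $\xi^*$. One more iteration follows.

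(ii) The answer at $x\ne u$ does not depend on $u$. The algorithm must therefore ask about $u$ or about all other points. For uniformly random $u$, this takes at least $(M-1)/2$ questions on average.
\end{proof}

On these instances, Algorithm~\ref{alg:MOA} with $\beta=2$ needs $O(k)$ iterations and master problems with $O(k)$ scenarios in expectation.

\subsection{Master problems of bounded size}

Now let $f$ and $E$ be fully known, so that every form of pessimization is free. The feasible set is accessible only through an oracle that returns $\Rep(A)$ for scenario sets with $|A|\le s$. Both of our algorithms, with fixed $g$, work in this model and make one call per iteration.

\begin{thm}\label{thm:lower}
Let $r,J,\Delta,s$ be positive integers and $K=4rJ\Delta s$. There is a family of biobjective bilinear instances with common $f$ and $E=\cU$, and with
\[
M=1+K^J+rJK^\Delta,\qquad N=1/\omega=K^J,\qquad\rho\le7,\qquad\sigma\le\sigma_{r+2}\le rJ+2,
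\]
such that every algorithm in this model needs at least $rJ\Delta/2$ calls in expectation on some instance.
\end{thm}

\begin{proof}
We hide one efficient solution behind $J$ nested layers of solutions that are not robust. Removing one layer will take $r\Delta$ calls.

\emph{Scenarios.} Take a complete $K$-ary \emph{main tree} of depth $J$, and $J$ groups of $r$ complete $K$-ary trees of depth $\Delta$. Number all leaves $1,\dots,M-1$, tree by tree and from left to right. We identify a node with the interval of leaves below it. Leaf $a$ stands for the scenario $(0,1,a,a^2,a^3,a^4)$, and there is one more scenario $\xi_0=(1,0,0,0,0,0)$.

Among its coordinates, a solution carries a vector $y\in\R^2$ and the coefficients of a polynomial $\varphi$ of degree at most $4$. The bilinear objectives are given by $f_i(x,\xi_0)=y_i$ and $f_i(x,a)=\varphi(a)$ for $i=1,2$. Hence $\rho\le7$.

Assign $[0,1]$ to the root of the main tree, and divide the interval of each node equally among its children. For a node $w$ with interval $[\alpha,\alpha']$ put $y_w=((1-\alpha)(1-\alpha'),\ \alpha\alpha')$. For every weight $\lambda$,
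\begin{equation}\label{eq:chord}
\lambda^ty_w=\lambda_1(1-\lambda_1)+(\lambda_1-\alpha)(\lambda_1-\alpha').
\end{equation}

\emph{Hidden data.} Independently and uniformly choose one leaf in every tree, and a bit $\chi$. Let $u_0,u_1,\dots,u_J$ be the path from the root to the chosen leaf in the main tree. In group $j$, list the non-root nodes of the $r$ chosen paths, tree by tree and from the top down, as $v_{j,1},\dots,v_{j,r\Delta}$.

\emph{Solutions.} Each solution also has an integer \emph{rank}. There are three kinds.
\begin{itemize}
\item Each leaf $w$ of the main tree has a \emph{true solution} with $y=y_w$ and $\varphi=0$. Its rank is $r\Delta+1+\chi$ if $w=u_J$, and $r\Delta+1$ otherwise.
\item For $1\le j\le J$, $1\le t\le r\Delta$ and each child $w$ of $u_{j-1}$, there is a \emph{mask} $(j,t,w)$ of rank $t$ with $y=y_w$. If $w$ and $v_{j,t}$ consist of the leaves $a_1,\dots,a_2$ and $a_3,\dots,a_4$, its polynomial is
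\[
\varphi(a)=-32\,(a-a_1+\tfrac12)(a-a_2-\tfrac12)(a-a_3+\tfrac12)(a-a_4-\tfrac12).
\]
It is at least $2$ on $w\cup v_{j,t}$ and lies in $[-32M^4,0)$ at all other leaves.
\item There is a \emph{guard} of rank $0$ with $y=(2,2)$ and $\varphi=-33M^4$.
\end{itemize}
The vector $x$ consists of the rank, then a unit vector that names the solution, and then $(y,\varphi)$. A mask is named by $j$, $t$ and the position of $w$ among its siblings. Let $P$ be the convex hull of these vectors, and require the rank and the name to be integral. Then $\cX$ consists exactly of the listed solutions.

\emph{Answers of the oracle.} If $\xi_0\notin A$, only the guard is returned. Let $\xi_0\in A$. Call the mask $(j,t,w)$ \emph{alive} if $A$ misses $w\cup v_{j,t}$, and call all true solutions alive. Alive solutions have $f^A(x)=y\in[0,1]^2$, and all others have $f^A(x)\ge(2,2)$.

Let $\lambda_1$ lie in the interior of the interval of a leaf. The last product in \eqref{eq:chord} is negative exactly for the nodes on the path to this leaf, and it is smaller for higher nodes. So $x(A,\lambda)$ belongs to the highest node on this path that has an alive solution, and it has the least rank among the alive solutions there. Every other weight selects the same solution as a slightly perturbed one: increase $\lambda_1$ if $\lambda_1<1$, and decrease it otherwise.

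For $A=E$ only the true solutions are alive, which gives $N=1/\omega=K^J$. Now consider the path to any leaf. The masks at nodes $u_j$ on it are not alive once $u_J\in A$. At most one further node on the path has masks, say at depth $j$. They are not alive once $A$ contains the $r$ chosen leaves of group $j$. So every weight is settled by $\xi_0$, $u_J$ and the chosen leaves of one group. This proves $\sigma_{r+2}\le rJ+2$.

\emph{Number of calls.} Fix the random bits of the algorithm, and index its first $rJ\Delta$ calls by the pairs $(j,t)$ in lexicographic order. Consider a simulated run, in which call $(j,t)$ is answered with $\chi=0$ and with only the masks of index at most $(j,t)$ present. The set $A$ submitted in this call is determined by $u_{j-1}$ and the nodes $v_{j',t'}$ with $(j',t')<(j,t)$. Given these data, each of $u_j$ and $v_{j,t}$ is uniform among $K$ disjoint sets. So $A$ meets $u_j\cup v_{j,t}$ with probability at most $2s/K$. By the choice of $K$, with probability at least $\frac12$ this happens in none of the simulated calls.

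On this event the simulated answers are the real ones. This is clear if $\xi_0\notin A$. Otherwise, the mask $(j,t,u_j)$ is alive in call $(j,t)$. It prevents the selection of all masks of depth greater than $j$ and of the true solution at $u_J$. If a mask $(j,t',w)$ with $t'>t$ is alive, then so is $(j,t,w)$, which has smaller rank. Hence no solution in which the two instances differ is selected.

The event and these answers do not depend on $\chi$. The correct output does, since it contains the true solution at $u_J$. So on this event the algorithm makes more than $rJ\Delta$ calls. Averaging over the random bits and the hidden data proves the theorem.
\end{proof}

\begin{corol}\label{cor:tight}
Let $J\le\Delta$ and $\beta\ge\max\{2,r\Delta\}$. Run Algorithm~\ref{alg:ROA} or Algorithm~\ref{alg:MOA} with $\nu=9$, $\tau=r+2$ and fixed $g=rJ+2$, and let $s$ be its sample size. On the family in Theorem~\ref{thm:lower}, its iteration bound is optimal up to an absolute constant among all algorithms in this model with the same $s$.
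\end{corol}

\begin{proof}
In both cases $\beta\le s\le\beta^{O(1)}$, so $K=\beta^{\Theta(1)}$. Hence $\log_\beta M=\Theta(\Delta)$ and $\log_\beta(F/\omega)=\Theta(J)$. The bounds of Theorems~\ref{thm:ROA} and~\ref{thm:MOA} for fixed $g$ are both $O(rJ\Delta)$.
\end{proof}

\section{Conclusions and further research}\label{sec:concl}

With a perturbed pessimization step, the number of extreme scenarios enters the iteration bound of multiobjective optimization-pessimization through its logarithm. The size of the master problems stays almost linear in the least size that passes the stopping test. In the range covered by Corollary~\ref{cor:tight}, the product $\tau\log_\beta M\,\log_\beta(F/\omega)$ is the right number of iterations.

Our results are theoretical, and we have not tested the algorithms numerically. Problem \eqref{eq:pess} can be much harder than finding a worst-case scenario. Theorem~\ref{thm:ROA} counts iterations and scenarios, and it does not bound the cost of solving a master problem or of maintaining $W$. A bound on the total time, relative to a mixed-integer solver, is given only in Corollary~\ref{cor:NP}.

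Two questions remain open. The instances in Theorem~\ref{thm:lower} have many integer variables, and we do not know whether the product of logarithms is needed in fixed dimension. We also do not know whether Corollary~\ref{cor:NP} has a deterministic counterpart.

\end{document}
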